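# Envy, Regret, and the Number of Ad Types in Efficient Auctions with Bid-Independent Payments

Claude

*Autonomous unpublished manuscript*

## Abstract

Colini-Baldeschi, Leonardi, Schrijvers and Sodomka proposed IC-Envy as a cheap certificate that an ad auction has low IC-Regret, and justified it for particular payment rules. We ask what envy certifies when the payment rule is unknown. We consider auctions with $t$ ad types and values in $[0,1]$ that maximize reported welfare and give away the last slot for free. We require that a bidder who lowers her bid either moves down or changes neither the allocation nor her payment.

Suppose IC-Envy is at most $\varepsilon$ at every bid profile. We show that the worst-case IC-Regret, over any number of slots, is $\Theta(t\sqrt\varepsilon)$ for $t\le\varepsilon^{-1/4}$ and $\Theta(t^{3/5}\varepsilon^{2/5})$ for $\varepsilon^{-1/4}\le t\le\varepsilon^{-3/7}$. These are the first two of infinitely many power laws, each of which we determine up to a factor depending only on its index. The worst-case regret vanishes if and only if $t\varepsilon\to0$, and the best bound in terms of $t\varepsilon$ alone is $\Theta(1/\log(1/(t\varepsilon)))$. For position auctions that rank by bid, the answer is $\sqrt{8\varepsilon}+O(\varepsilon)$. For convex discount curves on $m$ slots, regret is $O(\sqrt{\varepsilon\log m}+\varepsilon\log m)$ for every $t$.

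## 1 Introduction

A publisher who sells ad slots would like to know that advertisers gain little by misreporting. The direct measure is IC-Regret, the most that a bidder can gain over bidding her value. Measuring it takes many counterfactual executions of the auction [3, 4]. Colini-Baldeschi et al. [1] suggested measuring IC-Envy, the most that a truthful bidder would gain by taking over another bidder's slot and price. This quantity can be read from a single outcome. They showed that it bounds IC-Regret for a family of position auctions that includes VCG and GSP, and they studied an extension to Ad Types, where each type of ad has its own discount curve.

These results assume that the payment rule is known. But one reason to audit an auction is that the deployed rule may differ from the intended one. This leads to our question: *if an auction never produces more than $\varepsilon$ envy, how much regret can it have?* Two examples show what an answer must depend on.

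**Example 1.1 (The bid sets the price [1]).** A first-price auction for one item never produces envy with respect to the bids. Yet a bidder with value 1 who faces a bid of 0 has regret close to 1.

**Example 1.2 (Many types).** There are $t$ slots and $t$ bidders, each of her own type and each bidding 1. Bidder $k$ values the slots above slot $k$ at $(t-k+1)/t$, slot $k$ at $(t-k)/t$, and lower slots at 0. It is efficient to give slot $k$ to bidder $k$, and its VCG price is $(t-k)/t$. If all slots are given away for free, envy is only $1/t$. So an envy test can miss an error of almost 1 in the top price.

We exclude the first example by requiring that a bid affect its own payment only through the slot it wins. The second shows that the number of types matters. We determine how it matters.

### 1.1 Related Work

The closest work is [1], set in the Ad Types model of [2]. Its inequalities hold profile by profile, for specified payment rules. Ours hold for every payment rule in a broad class, but need envy to be small at all profiles. We use no theorem of [1].

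Cohen et al. [5] encode envy and incentive constraints in one graph. They use shortest paths to find the *best* tradeoff that payments can achieve for a given allocation rule. We study the *worst* payments compatible with an envy bound. Claim 2.5 and Lemma 4.3 use paths of a similar kind.

Leonard [6] identified VCG payments with the least envy-free prices. Demange, Gale and Sotomayor [7] showed that their ascending auction with increment $\varepsilon$ ends within $n\varepsilon$ of these prices when there are $n$ items. Miyake [8] derived related error and manipulation bounds. Adding up errors along paths in this way gives regret $O(n\varepsilon)$ in our setting, which says nothing once $n\ge1/\varepsilon$. Our bounds in terms of $t$ do not depend on $n$.

Envy-freeness is known to give approximate incentive compatibility in large markets [9, 10, 11], and random assignment markets with few types have small cores [12]. These results concern random profiles or markets close to a limit economy. We make neither assumption.

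Square-root rates from chaining inequalities appear in approximately incentive compatible mechanism design [14] and in Ford's bounds on optimal transport potentials for smooth costs [13]. Section 3 uses the same idea. Our upper bounds for Ad Types are covering arguments in the style of Sard's theorem, and our lower bound is similar in spirit to Whitney's counterexample [16].

### 1.2 Our Contributions

All results concern *admissible* mechanisms (Definition 2.1) with values in $[0,1]$ and envy at most $\varepsilon$ at every profile.

1. In Section 3 we show that the worst-case regret of position auctions that rank by bid is $\sqrt{8\varepsilon}+O(\varepsilon)$.

2. In Section 4 we find the worst-case regret for $t<1/\varepsilon$ types. There are infinitely many regimes, and our bounds match up to a constant in each. The first three are:

   | Number of types | Worst-case IC-Regret |
   |---|---|
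   | $1\le t\le\varepsilon^{-1/4}$ | $\Theta(t\,\varepsilon^{1/2})$ |
   | $\varepsilon^{-1/4}\le t\le\varepsilon^{-3/7}$ | $\Theta(t^{3/5}\varepsilon^{2/5})$ |
   | $\varepsilon^{-3/7}\le t\le\varepsilon^{-6/11}$ | $\Theta(t^{4/9}\varepsilon^{1/3})$ |

3. In Section 5 we show that envy certifies vanishing regret exactly when $t\varepsilon\to0$, and that the worst-case rate in $t\varepsilon$ is logarithmic.

4. In Section 6 we give a bound for convex discount curves that does not depend on $t$.

## 2 Preliminaries

There are $n$ bidders and $n$ slots. As in [1], losing bidders receive dummy slots of quality zero. Each bidder has one of at most $t$ publicly known types, and type $\theta$ has discount curve $1\ge\alpha_{\theta,1}\ge\dots\ge\alpha_{\theta,n}\ge0$. A bidder of type $\theta$ and value $v$ who gets slot $k$ at price $p_k$ has utility $v\alpha_{\theta,k}-p_k$. Values and bids lie in $[0,1]$. A *lower* slot is one with a larger index.

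A mechanism maps bids $b$ to a bijection $X(b)$ from bidders to slots and a price $p_k(b)$ for each slot.

**Definition 2.1 (Admissible mechanisms).** A mechanism is admissible if:

- (A1) $X(b)$ maximizes welfare with respect to $b$.
- (A2) If a bidder lowers her bid, then either she moves to a lower slot, or the allocation and her payment stay the same.
- (A3) $p_n(b)=0$.

The allocation part of (A2) holds whenever ties in (A1) are broken by a fixed order on allocations. Indeed, adding the two optimality inequalities shows that lowering a bid cannot raise the bidder's quality. If her quality is unchanged, both allocations are optimal at both profiles, so they coincide. With such tie-breaking, VCG and the threshold version of GSP [15] are admissible. Condition (A3) is a normalization, needed because envy cannot detect a common shift of all prices.

**IC-Envy and IC-Regret.** Fix a bidder's value and the other bids. Her IC-Envy is the most she would gain by taking another slot at its price, in the outcome where she bids truthfully. Her IC-Regret is the supremum of her gains from changing her bid. A mechanism *has envy at most $\varepsilon$* if IC-Envy never exceeds $\varepsilon$. Equivalently, every outcome is $\varepsilon$-envy-free with respect to the bids that produced it. We assume $0<\varepsilon\le1/2$ throughout.

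**Definition 2.2.** $R(t,\varepsilon)$ is the supremum of IC-Regret over all $n$, all instances with at most $t$ types, and all admissible mechanisms with envy at most $\varepsilon$.

The mechanisms in our lower bounds are also individually rational, with nonnegative prices that are nonincreasing in the slot index.

**VCG prices and levels.** Fix a profile and an optimal allocation, and name each bidder after her slot. Let $v_{jk}$ be the reported value of bidder $j$ for slot $k$, and let $q_k$ be the VCG payment of bidder $k$. By Leonard's theorem [6], $q$ is the least nonnegative price vector that makes the allocation envy-free. Hence $q_1\ge\dots\ge q_n=0$ and $q_k\le b_k$. Define

$$\sigma(j,k)=(v_{jj}-q_j)-(v_{jk}-q_k)\ge0,$$
$$S(j,k)=\sigma(j,k)+\sigma(k,j)=v_{jj}+v_{kk}-v_{jk}-v_{kj}.$$

The arc $j\to k$ is *tight* if $\sigma(j,k)=0$. Every slot can be reached by tight arcs from a slot of VCG price zero. Otherwise the prices of all unreachable slots could be lowered slightly.

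Given prices $p$, the *level* of slot $k$ is $d_k=q_k-p_k$. We call $d_k$ the *undercharge* and $-d_k$ the *overcharge*. The prices are $\varepsilon$-envy-free exactly when

$$d_k\le d_j+\sigma(j,k)+\varepsilon\qquad\text{for all }j,k.\tag{1}$$

In that case $p_k\le p_j+\varepsilon$ for $j<k$. Together with (A3), envy-freeness up to $\varepsilon$ also gives $-\varepsilon\le p_k\le1+\varepsilon$.

**Claim 2.3.** A bidder's gain from a deviation is at most her overcharge when truthful plus her undercharge after deviating.

*Proof.* Her utility equals her VCG utility plus the level of her slot, and VCG is truthful. ∎

In particular $R(t,\varepsilon)\le3$. For the next claim, and whenever we discuss one outcome, let $D=\max_kd_k$.

**Claim 2.4.** If $p$ is $\varepsilon$-envy-free and $p_n=0$, then $(\lambda,\lambda+\varepsilon]$ contains a level for every $\lambda\in[0,D)$.

*Proof.* Follow a tight path from a slot of VCG price zero to a slot of level $D$. The first level is at most $\varepsilon$, and by (1) each arc raises the level by at most $\varepsilon$. Take the first level above $\lambda$. ∎

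**Claim 2.5.** For an optimal allocation there is a least nonnegative, nonincreasing, $\varepsilon$-envy-free price vector $p^-$. It satisfies $p^-\le q$. For a fixed allocation, $p^-_k$ does not depend on the bid of bidder $k$.

*Proof.* The constraints are $p_n\ge0$, $p_k\ge p_{k+1}$, and $p_k\ge p_j+v_{jk}-v_{jj}-\varepsilon$. They are difference constraints, and $q$ satisfies them. So $p^-_k$ is the maximum weight of a simple path from $n$ to $k$ in the constraint graph. Such a path uses no arc leaving $k$, and only those arcs depend on $b_k$. ∎

## 3 Position Auction Environments

Here there is one type. As in [1], bidders are ranked by bid with lexicographic tie-breaking.

**Theorem 3.1.** Every admissible position auction that ranks by bid and has envy at most $\varepsilon$ has IC-Regret at most $\sqrt{8\varepsilon}+4\varepsilon$. The supremum over such auctions is at least $\sqrt{8\varepsilon}-2\varepsilon$.

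*Proof. Upper bound.* Fix a bidder. Let $c_1\ge\dots\ge c_{n-1}$ be the other bids, and let $\Delta_l=\alpha_l-\alpha_{l+1}$. When she holds slot $k$, the bidder in slot $l+1>k$ bids $c_l$, so $q_k=\sum_{l\ge k}c_l\Delta_l$.

Add to Lebesgue measure on $[0,1]$ an atom of mass $\Delta_l$ at each $c_l$. The total mass is at most 2. For an integer $M$, choose $0=\tau_0\le\dots\le\tau_M=1$ so that each open interval $(\tau_{a-1},\tau_a)$ has mass at most $2/M$. Round $c_l$ down and up to this grid, obtaining $c_l^-$ and $c_l^+$. In each interval, length times atomic mass is at most $1/M^2$. Therefore $\sum_l(c_l^+-c_l^-)\Delta_l\le1/M$.

We claim that whenever she holds slot $k$,

$$\sum_{l\ge k}c_l^-\Delta_l-(M+1)\varepsilon\ \le\ p_k\ \le\ \sum_{l\ge k}c_l^+\Delta_l+(M+1)\varepsilon.$$

For the left inequality, split $\{k,\dots,n-1\}$ into at most $M+1$ runs $\{j,\dots,j'-1\}$ on which $c^-$ is constant. The envy bound for the bidder in slot $j'$ gives $p_j-p_{j'}\ge c_j^-(\alpha_j-\alpha_{j'})-\varepsilon$. Sum over the runs.

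For the right inequality use the runs of $c^+$, the first being $\{k,\dots,k'-1\}$. If the bid in slot $k$ exceeds $c_k+\eta$, lower it to $c_k+\eta$. This preserves the ranking and hence $p_k$. In the resulting profile, $p_k\le p_{k'}+(c_k^++\eta)(\alpha_k-\alpha_{k'})+\varepsilon$. Repeat from slot $k'$, and let $\eta\to0$.

By Claim 2.3, regret is at most $1/M+2(M+1)\varepsilon$. Take $M=\lceil(2\varepsilon)^{-1/2}\rceil$.

*Lower bound.* Let $h=1/(n-1)$, $\alpha_k=(n-k)h$ and $s=\sqrt{2\varepsilon}$. For sorted bids define $p_n^+=0$ and

$$p_k^+=\min\Big\{b_{k+1}\alpha_k,\ \min_{l>k}\big(p_l^++b_{k+1}(\alpha_k-\alpha_l)+\varepsilon\big)\Big\}.$$

These prices are individually rational, and no bidder envies a lower slot by more than $\varepsilon$. Every term in the minimum is at least $p_{k+1}^++b_{k+1}(\alpha_k-\alpha_{k+1})$, so no bidder envies a higher slot. Charge $p^-$ when bidder 1 holds the top slot and $p^+$ otherwise. This mechanism is admissible and has envy at most $\varepsilon$.

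Let bidder $k\ge2$ bid $\alpha_k$, and let bidder 1 have a value in $(\alpha_3,\alpha_2)$. If she is truthful, she gets slot 2. Backward induction gives

$$p_k^+\ge\alpha_k^2/2+(s-h)\alpha_k-\varepsilon\qquad(k\ge2).$$

Indeed, the first term of the minimum exceeds this bound by $(\alpha_k-s)^2/2$, and the term for $l$ exceeds it by at least $(\alpha_k-\alpha_l-s)^2/2$.

If she bids 1, she gets slot 1, and each slot $k$ holds the bid $\alpha_k$. The prices $\max(0,\alpha_k-s)^2/2$ are then $\varepsilon$-envy-free. A bid $b$ obtains at most $bs+b^2/2$ from any slot, and at least $bs+b^2/2-\varepsilon$ from its own. Thus $p_1^-\le(1-s)^2/2$. Her gain is at least $p_2^+-p_1^-$, and our lower bound on this difference tends to $2s-2\varepsilon$ as $n\to\infty$. ∎

In particular $R(1,\varepsilon)\ge\sqrt\varepsilon$.

## 4 The Ad Types Environment

For $r\ge0$ let $\gamma_r=\dfrac{r(r+1)}{r^2+3r+4}$. The sequence $0,\frac14,\frac37,\frac6{11},\dots$ increases to 1.

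**Theorem 4.1.** For every integer $r\ge1$ there is $\kappa_r>0$ such that, whenever $\varepsilon^{-\gamma_{r-1}}\le t\le\varepsilon^{-\gamma_r}$,

$$\kappa_r\Lambda\ \le\ R(t,\varepsilon)\ \le\ 2640\,r\,\Lambda,\qquad\text{where }\Lambda=\big(t^{1+1/r}\varepsilon\big)^{2/(r+3)}.$$

Put $K=1/\Lambda$ and $A=t^{1/r}K^{-(r-1)/2}$. Then

$$t=A^rK^{r(r-1)/2},\qquad\varepsilon=\frac1{tAK^{r+1}},\tag{2}$$

and the condition on $t$ is equivalent to $1\le A\le K$. In particular $\sqrt{t\varepsilon}\le1/K$.

We bound overcharging and undercharging separately, and then give a matching construction. Proofs omitted from this section are in Appendix A.

### 4.1 Overcharging

Write $x_k=\sqrt{b_k}$ and $y_k=\sqrt{q_k}\le x_k$. For $\beta\in(0,1]$, the *$\beta$-bucket* of bidder $k$ is $\lfloor x_k/\beta\rfloor$. There are at most $1/\beta$ nonzero buckets.

**Claim 4.2.** Let bidders $j,k$ have the same type.

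- (i) If $y_j>y_k$, then $x_j\ge x_k$.
- (ii) If they are in the same nonzero $\beta$-bucket, then $S(j,k)\le9\beta|y_j-y_k|$. Hence, by (1), $|d_j-d_k|\le\varepsilon+9\beta|y_j-y_k|$.

The next lemma is where (A2) is used. Its proof repeatedly lowers a bid until the bidder is almost indifferent to a lower slot.

**Lemma 4.3.** Fix an admissible mechanism with envy at most $\varepsilon$, and a profile. Suppose the slots are partitioned into classes $C$, and there are numbers $e_C\ge0$ and $\varphi_1\ge\dots\ge\varphi_n\ge0$ with $S(j,k)\le e_C+\varphi_j-\varphi_k$ for all $j<k$ in $C$. Then every overcharge is at most $\varphi_1+\sum_C(2\varepsilon+e_C)$.

**Lemma 4.4.** If $t\varepsilon\le1$, then every overcharge in such a mechanism is at most $14\sqrt{t\varepsilon}$.

*Proof.* Let $\beta=\sqrt{t\varepsilon}$ and $\varphi_k=9\beta y_k$. Put all bidders of bucket zero in one class, with $e_C=\beta^2$. Classify the others by type and bucket, with $e_C=0$. Lemma 4.3 gives the bound $9\beta+\beta^2+2\varepsilon(t/\beta+1)\le14\beta$. ∎

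### 4.2 Undercharging

By Claim 2.4, the levels fill $[0,D]$ with gaps of at most $\varepsilon$. We bound $D$ by counting how many levels one type can supply. The count uses the fact that the points $(y_k,d_k)$ lie close to a curve of bounded length.

**Claim 4.5.** If $p$ is $\varepsilon$-envy-free and $p_n=0$, then there are numbers $u_k\in[0,3]$ and a piecewise linear, 2-Lipschitz function $f$, constant on each side of $[0,3]$, such that $|y_j-y_k|\le|u_j-u_k|$ and $|f(u_k)-d_k|\le\varepsilon$ for all $j,k$.

**Lemma 4.6.** Suppose (2) holds with $1\le A\le K$. If $p$ is $\varepsilon$-envy-free and $p_n=0$, then $D\le(25+2640(r-1))/K$.

*Proof.* Define

$$H_0=\frac1{AK},\qquad\beta_s=\frac1{AK^s},\qquad H_s=\beta_sH_{s-1}\quad(1\le s\le r).$$

By (2), $H_r=\varepsilon$. At scale $H$, partition the $d$-axis into *rows* and the $y$-axis into *columns*, using the intervals $(aH,(a+1)H]$ for integers $a$. A square is *occupied* if it contains a point $(y_k,d_k)$.

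*Few rows are heavy.* Let $\varepsilon\le H\le1$. Cut $[0,3]$ into at most $4/H$ intervals of length at most $H$. By Claim 4.5, the slots with $u_k$ in one such interval meet at most two columns and five rows. So at most $40/H$ squares are occupied.

Call a row *heavy* if it has more than $K/22$ occupied squares. There are at most $880/(KH)$ heavy rows at scale $H$. Each meets at most $3H/\varepsilon$ rows of scale $\varepsilon$, so together they meet at most $2640/(K\varepsilon)$ such rows.

Call a slot *light* if $y_k\ge1/K$ and its level lies in no heavy row at the scales $H_1,\dots,H_{r-1}$. A light slot has a nonzero $\beta_s$-bucket for every $s$.

*Each type has few light rows.* Fix a type, and let $m_s$ be the number of rows at scale $H_s$ that contain a light slot of this type. We prove by induction that

$$m_s\le22AK^s.$$

These slots lie in at most $AK^s+1$ columns of scale $H_{s-1}$. For $s=1$ this holds because $y\in[0,1]$. For $s\ge2$ they lie in $m_{s-1}$ rows that are not heavy, and hence in at most $(K/22)m_{s-1}\le AK^s$ columns.

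They also lie in at most $AK^s$ of the $\beta_s$-buckets. By Claim 4.2(i), the (bucket, column) pairs that occur form a chain in the product order. So at most $2AK^s$ pairs occur. Within one pair, Claim 4.2(ii) shows that levels differ by at most $\varepsilon+9\beta_sH_{s-1}\le10H_s$, so they meet at most 11 rows. This completes the induction.

*Counting at scale $\varepsilon$.* By Claim 2.4, at least $D/\varepsilon$ rows above zero contain a level.

- Light slots account for at most $22tAK^r=22/(K\varepsilon)$ of them.
- Heavy rows account for at most $2640(r-1)/(K\varepsilon)$.
- Slots with $y_k<1/K$ have $d_k<K^{-2}+\varepsilon$, and account for at most $1/(K^2\varepsilon)+2$.

Add these counts and use $\varepsilon\le1/K$. ∎

Claim 2.3 and Lemmas 4.4 and 4.6 prove the upper bound in Theorem 4.1.

### 4.3 A Matching Construction

It is enough to find one profile with a large undercharge.

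**Claim 4.7.** Suppose that at some profile an optimal allocation has nonnegative, nonincreasing, $\varepsilon$-envy-free prices with undercharge $D>0$ at some slot. Then, on the same instance, some admissible and individually rational mechanism with envy at most $\varepsilon$ has worst-case IC-Regret at least $D$.

**Lemma 4.8.** Let $r\ge1$, $K\ge2$ and $1\le A\le K$ be integers, and let $N=A^{r+1}K^{r(r+1)/2}$. If $(r+13)KN\varepsilon\le1/4$, then

$$R\big(3^{r+1}A^rK^{r(r-1)/2},\ \varepsilon\big)\ge(N-1)\varepsilon.$$

We build a tight path through $N$ slots and gain $\varepsilon$ on each arc. The difficulty is that bidders of the same type create shortcuts in this path. To prevent them, we order the slots differently from the path, so that bidders of one type are far apart on the page.

*Proof.* **Bidders.** There are $r+1$ stages. For $s\le r$ let $K_s=K$ and $A_s=AK^{r-s}$, and let $K_{r+1}=A$ and $A_{r+1}=1$. Put $N_s=\prod_{i\le s}A_iK_i$, so $N_0=1$ and $N_{r+1}=N$.

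A bidder is a digit string $z=(a_s,j_s)_{s=1}^{r+1}$ with $0\le a_s<A_s$ and $0\le j_s<K_s$. Her *rank*, *height* and bid are

$$\ell(z)=\sum_s(a_sK_s+j_s)N_{s-1},\qquad h(z)=\sum_s(j_sA_s+a_s)N_{s-1},$$
$$b(z)=\frac12+\frac{\sum_sj_sK^{s-1}}{2AK^r}.$$

Both $\ell$ and $h$ are bijections onto $\{0,\dots,N-1\}$, and $b(z)\in[1/2,1)$. Assign $z$ to slot $N-h(z)$, and identify her with that slot. Let $z^+$ be the bidder of the next rank, with $z^+=z$ at the last rank.

The type of $z$ records, for each $s$, the digit $a_s$ and one of three labels. The label is "last" if $j_s=K_s-1$, and otherwise it is the parity of $j_s$. There are at most $3^{r+1}A^rK^{r(r-1)/2}$ types.

**Claim 4.9.** Distinct bidders of one type have distinct bids. If $z,z'$ have the same type and $b(z)<b(z')$, then

$$G:=\min\{h(z'),h(z'^+)\}-\max\{h(z),h(z^+)\}>0$$

and $0<\ell(z')-\ell(z)\le6K\,(b(z')-b(z))\,G$.

**Prices.** Let $q=0$ at height zero. If $h(z')=h(z)+1$, set

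$$q(z')=q(z)+12K\varepsilon+\varepsilon\max\{0,\ell(z')-\ell(z)\}.$$

Let $p=q-\varepsilon\ell$. Both $p$ and $q$ start at zero and increase with height.

A step in height increments one digit, say at stage $s$, and resets the less significant digits. It raises the rank by at most $KN_{s-1}$. There are at most $N/N_{s-1}$ such steps for each $s$. Therefore $q\le12KN\varepsilon+(r+1)KN\varepsilon\le1/4$.

**Discount curves.** Fix a type, with bidders $z_1,z_2,\dots$ in increasing order of bid. Let $I_i$ be the closed interval with endpoints $q(z_i)$ and $q(z_i^+)$. By Claim 4.9 these intervals are disjoint and appear in increasing order.

Define a nondecreasing step function $B$ on $[0,1/4]$. It equals $b(z_i)$ on $I_i$ and $(b(z_i)+b(z_{i+1}))/2$ between $I_i$ and $I_{i+1}$. Extend it by constants at both ends. Put

$$\Gamma(w)=\frac12+\int_0^w\frac{d\xi}{B(\xi)}\in[1/2,1].$$

Call the slots $z_i$ and $z_i^+$ *marked*. For this type, a marked slot $z$ has quality $\Gamma(q(z))$. Any other slot has the quality of the nearest marked slot below it, or zero if there is none. This is a valid discount curve.

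**Envy.** At prices $q$, bidder $z_i$ gets utility $F(q(z))$ from a marked slot $z$, where $F(w)=b(z_i)\Gamma(w)-w$. Since $F'=b(z_i)/B-1$, the function $F$ increases up to $I_i$, is constant on $I_i$, and then decreases. As $F(0)>0$, her own utility is positive.

Under both $p$ and $q$, an unmarked slot is either worthless to her or dominated by a marked one. So it suffices to consider marked slots.

It follows that $q$ is envy-free, so the allocation is optimal, and every arc $z\to z^+$ is tight. These arcs form a path from the slot of price zero through all slots. Every nonnegative envy-free price vector is therefore at least $q$. Thus $q$ is the VCG price vector, and the level of $z$ under $p$ is $\varepsilon\ell(z)$.

It remains to verify (1) for bidder $z_i$ and a slot $z\in\{z_e,z_e^+\}$. If $e\le i$, then $\ell(z)\le\ell(z_i)+1$, and (1) is immediate.

Let $e>i$, and consider the gap between $I_g$ and $I_{g+1}$ for $i\le g<e$. On this gap $-F'\ge(b(z_{g+1})-b(z_g))/2$. Its length is at least $12K\varepsilon G$, with $G$ as in Claim 4.9 for the pair $z_g,z_{g+1}$. By that claim, $F$ drops by at least $\varepsilon(\ell(z_{g+1})-\ell(z_g))$ across the gap. Summing over $g$,

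$$\sigma(z_i,z)\ge\varepsilon(\ell(z_e)-\ell(z_i))\ge\varepsilon(\ell(z)-\ell(z_i))-\varepsilon,$$

which is (1). So $p$ is $\varepsilon$-envy-free, and its largest undercharge is $(N-1)\varepsilon$. Apply Claim 4.7. ∎

*Proof of the lower bound in Theorem 4.1.* Let $A,K$ be the real numbers in (2).

Suppose first that $t<54^{r(r+1)/2}$. Since $\Lambda^2/\varepsilon=tAK^{r-1}\le t^3$, we have $R(t,\varepsilon)\ge\sqrt\varepsilon\ge t^{-3/2}\Lambda$, which suffices.

Otherwise $K\ge54$, because $t\le K^{r(r+1)/2}$. Apply Lemma 4.8 with

$$K'=\lfloor K/27\rfloor,\qquad A'=\max\{1,\lfloor A/27\rfloor\},\qquad\varepsilon'=\frac{\varepsilon}{4(r+13)}.$$

It uses at most $t$ types. For $r=1$ this holds because $9A'\le A=t$. For $r\ge2$ it holds because $3^{r+1}\le27^{r(r-1)/2}$.

We have $K/54\le K'\le K$ and $A/54\le A'\le A$. By (2), the number $N'$ of bidders lies between $54^{-(r+1)(r+2)/2}/(K\varepsilon)$ and $1/(K\varepsilon)$. The upper estimate gives the hypothesis of the lemma. The lower estimate gives $R(t,\varepsilon)\ge N'\varepsilon'/2\ge\kappa_r/K$. ∎

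## 5 Certifying Vanishing IC-Regret with IC-Envy

The constants in Theorem 4.1 deteriorate as $r$ grows, so that theorem does not say exactly when regret must vanish. The next one does.

**Theorem 5.1.** For all $t$ and $\varepsilon$ we have $R(t,\varepsilon)\ge\frac12\min\{1,t\varepsilon\}$. For $0<\eta\le1/2$,

$$\sup_{t\varepsilon\le\eta}R(t,\varepsilon)=\Theta\!\left(\frac1{\log(1/\eta)}\right).$$

Consequently $R(t,\varepsilon)\to0$ if and only if $t\varepsilon\to0$.

The upper bound uses two claims, proved in Appendix B.

**Claim 5.2.** Let $f$ be as in Claim 4.5, and let $K\ge2$. Outside a set of measure at most $68/K$, every real $\lambda$ has the following properties.

- (a) The equation $f=\lambda$ has at most $K$ solutions.
- (b) If $\rho>0$, $[c-\rho,c+\rho]\subseteq[-1,4]$ and $|f(c)-\lambda|\le\rho/(2K^2)$, then $[c-\rho,c+\rho]$ contains a solution.

**Claim 5.3.** Let $P\subset\mathbb R$ be finite and let $K\ge0$ be an integer. Suppose each $u\in P$ has a set $Z(u)$ of at most $K$ reals such that every other $u'\in P$ is within $|u-u'|/4$ of $Z(u)$. Then $|P|\le4^K$.

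*Proof of Theorem 5.1. Lower bounds.* For $t=1$ use $R(1,\varepsilon)\ge\sqrt\varepsilon$. For $t\ge2$, multiply the curves of Example 1.2 by $\min\{1,t\varepsilon\}$ and apply Claim 4.7.

For the logarithmic bound, apply Lemma 4.8 with $K=6$, $A=1$, $r=\lceil\log_2(1/\eta)\rceil$ and $\varepsilon=1/(24(r+13)N)$. It uses $t=3\cdot2^{-r}N$ types, so $t\varepsilon\le\eta$. The regret is at least $1/(48(r+13))$.

*Upper bound.* Let $K=\lfloor\frac14\log_2(1/(t\varepsilon))\rfloor$, so that $t\varepsilon\le16^{-K}$. We may assume $K\ge2$. By Claim 2.3 and Lemma 4.4, it suffices to show that $D=O(1/K)$ in every outcome.

Let $\beta=1/(108K^2)$. Among the numbers in $(\beta^2+2\varepsilon,D)$ that satisfy (a) and (b), choose a maximal set $T$ with pairwise distances at least $8\varepsilon$. Then

$$D\le\beta^2+2\varepsilon+68/K+16\varepsilon|T|.$$

By Claim 2.4, each $\lambda\in T$ has a slot $k$ with $d_k\in(\lambda,\lambda+\varepsilon]$. This slot has $q_k\ge d_k-\varepsilon>\beta^2$, so its $\beta$-bucket is nonzero.

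Suppose the slots $k,k'$ chosen for $\lambda\ne\lambda'$ have the same type and bucket. Let $L=|u_k-u_{k'}|$. By Claim 4.2,

$$7\varepsilon\le|d_k-d_{k'}|\le\varepsilon+9\beta L.$$

Hence $L>0$, and

$$|f(u_{k'})-\lambda|\le3\varepsilon+9\beta L\le\tfrac{27}2\beta L=\frac{L}{8K^2}.$$

By (b), the equation $f=\lambda$ has a solution within $L/4$ of $u_{k'}$. So Claim 5.3 applies with $Z(u_k)=f^{-1}(\lambda)$, and each (type, bucket) pair serves at most $4^K$ members of $T$. Therefore $\varepsilon|T|\le108K^24^Kt\varepsilon\le108K^24^{-K}$, and $D=O(1/K)$. ∎

## 6 Convex Discount Curves

The curves in Lemma 4.8 are irregular. The experiments in [1] use geometric curves, which are convex. For convex curves the number of types can be replaced by a logarithm of the number of slots.

**Theorem 6.1.** Suppose every curve is zero after slot $m\ge2$, and its differences $\alpha_{\theta,j}-\alpha_{\theta,j+1}$ are nonincreasing for $1\le j<m$. Let $L=\lceil\log_2m\rceil$. Every admissible mechanism with envy at most $\varepsilon$ has IC-Regret at most $24\sqrt{\varepsilon L}+6(L+2)\varepsilon$.

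*Proof.* Fix a profile, and let $s_j=v_{jj}-v_{j,j+1}$ for $j<m$. For $2\le j<m$, convexity and the envy-freeness of $q$ give

$$s_j\le v_{j,j-1}-v_{jj}\le q_{j-1}-q_j\le s_{j-1}.$$

So $s_j$ is nonincreasing and $\sum_js_j\le2$. Convexity also gives $S(j,k)\le(k-j)(s_j-s_k)$ for $j<k<m$.

For $0\le a<L$ let $w_a=2^as_{2^a}$ and $M_a=\lfloor\sqrt{w_a/\varepsilon}\rfloor+1$. Then $\sum_aw_a\le4$. Cut the index range $[2^a,2^{a+1})$ and the slope range $[0,s_{2^a}]$ into $M_a$ equal parts each. By monotonicity, the slots $j<m$ in this index range fall into at most $2M_a-1$ classes. In each class $S\le w_a/M_a^2\le\varepsilon$.

Add one class for slot $m$ and one for the dummy slots. By Cauchy–Schwarz there are $Q\le4\sqrt{L/\varepsilon}+L+2$ classes in total.

Lemma 4.3 bounds every overcharge by $3Q\varepsilon$. By (1), the levels in one class differ by at most $2\varepsilon$, so they meet at most three rows of scale $\varepsilon$. Claim 2.4 then gives $D\le3Q\varepsilon$. Apply Claim 2.3. ∎

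## 7 Conclusions

For admissible mechanisms, a uniform bound on IC-Envy bounds IC-Regret without further knowledge of the payment rule. The worst-case bound vanishes exactly when the envy tolerance is small compared with $1/t$, and its rate passes through infinitely many power laws.

We have not determined the best dependence on $r$ in Theorem 4.1, nor whether Lemma 4.4 and Theorem 6.1 are tight. Our results also do not cover allocations that are only approximately optimal, such as the greedy allocation in the experiments of [1].

## Appendix A: Proofs for Section 4

### A.1 Proof of Claim 4.2

Let $\alpha$ be the common curve. Then $S(j,k)=(b_j-b_k)(\alpha_j-\alpha_k)\ge0$, and envy-freeness of $q$ gives

$$b_k(\alpha_j-\alpha_k)\le q_j-q_k\le b_j(\alpha_j-\alpha_k).$$

If $q_j>q_k$, then $\alpha_j>\alpha_k$, and so $b_j\ge b_k$. This proves (i).

For (ii) we may assume $S(j,k)>0$ and $b_j>b_k$. A common nonzero bucket gives $x_j-x_k\le\beta$ and $x_j\le2x_k$. Since $y\le x$,

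$$S(j,k)\le\frac{(x_j^2-x_k^2)(y_j^2-y_k^2)}{x_k^2}\le\beta(y_j-y_k)\frac{(x_j+x_k)^2}{x_k^2}\le9\beta(y_j-y_k).\qquad∎$$

### A.2 Proof of Lemma 4.3

Let $b$ be the given profile and $X=X(b)$. Name bidders by their slots in $X$, and fix $\eta>0$.

*One step.* Let $X(b')=X$ and $k<n$. We show that weakly lowering $b'_k$ yields a profile $b''$ with $X(b'')=X$ and a slot $l>k$ such that

$$d_l(b'')\le d_k(b')+\varepsilon+2\eta.\tag{3}$$

Let $\tau$ be the infimum of the bids at most $b'_k$ with which bidder $k$ keeps her slot. Obtain $b''$ by giving her such a bid that is at most $\tau+\eta$. By (A2), the allocation and $p_k$ are unchanged. So is $q_k$, which depends only on the allocation and the other bids. Hence $d_k(b'')=d_k(b')$. By (1), it suffices to find $l>k$ with $\sigma(k,l)\le2\eta$ at $b''$.

If $\tau=0$, take $l=n$. Otherwise consider a nonnegative bid in $[\tau-\eta,\tau)$. At that bid the mechanism chooses an optimal allocation $Y$ that gives her a slot $l>k$. This bid is within $2\eta$ of $b''_k$, so at $b''$ the welfare of $Y$ is within $2\eta$ of that of $X$. The welfare difference equals $\sum_j\sigma(j,Y_j)$, which is at least $\sigma(k,l)$. This proves (3).

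*Iteration.* We maintain a slot $k$ and a profile $b'$ such that $X(b')=X$ and $b'_j=b_j$ for all $j\ge k$. Start with $b$ and the slot whose overcharge is to be bounded.

Let $k'$ be the lowest slot in the class $C$ of $k$. The quantity $S(k,k')$ depends only on two bids, both unchanged. So (1) gives

$$d_{k'}(b')\le d_k(b')+\varepsilon+e_C+\varphi_k-\varphi_{k'}.$$

If $k'=n$, stop. Otherwise apply (3) at $k'$ and continue from $(b'',l)$.

Each class is used at most once, and the differences of $\varphi$ add up to at most $\varphi_1$. The process ends at slot $n$, whose level is zero. Sum the inequalities and let $\eta\to0$. ∎

### A.3 Proof of Claim 4.5

Let $\bar p_k=\max_{l\ge k}p_l$. Then $p_k\le\bar p_k\le p_k+\varepsilon$ and $0\le\bar p_k\le2$. Put $u_k=y_k+\bar p_k$. Both summands are nonincreasing in $k$, so

$$|u_j-u_k|=|y_j-y_k|+|\bar p_j-\bar p_k|.$$

Since $|q_j-q_k|\le2|y_j-y_k|$, the assignment $f(u_k)=q_k-\bar p_k$ is well defined and 2-Lipschitz. Interpolate linearly and extend by constants. ∎

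### A.4 Proof of Claim 4.7

Let $b^*$, $X^*$ and $k$ be the given profile, allocation and slot. Maximize welfare, breaking ties by a fixed order with $X^*$ first. Charge $p^-$ when the allocation is $X^*$, and charge VCG prices otherwise. By Claim 2.5 this mechanism is admissible, individually rational, and has envy at most $\varepsilon$. At $b^*$ it charges at most $q_k-D$ for slot $k$.

Fix the other bids at $b^*$, and let $\alpha$ be bidder $k$'s quality for slot $k$. Let $\tau$ be the infimum of her bids that produce $X^*$. Her VCG payment equals $q_k$ at all these bids, so $\tau\ge q_k\ge D>0$.

Give her a true value $v<\tau$. If she is truthful, she receives her VCG utility. That utility is nondecreasing in her value, so it is at most $\alpha\tau-q_k$. By bidding $b_k^*$ she receives at least $\alpha v-q_k+D$. Let $v\uparrow\tau$. ∎

### A.5 Proof of Claim 4.9

Distinct bidders of one type agree in all digits $a_s$, so they differ in some $j_s$ and have different bids. Let $s$ be the largest stage at which $z$ and $z'$ differ, and let $m=j_s(z')-j_s(z)>0$. Their labels at stage $s$ agree. So $m\ge2$, and neither digit equals $K_s-1$. It follows that

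$$b(z')-b(z)\ge\frac{K^{s-1}}{2AK^r},\qquad0<\ell(z')-\ell(z)\le(m+1)N_{s-1}\le3(m-1)N_{s-1}.$$

Passing from $z$ to $z^+$ either changes only digits of earlier stages, or resets those digits and increments $j_s$. Let $h_0$ be the common contribution to height of $a_s$ and the later stages. Then $h(z)$ and $h(z^+)$ both lie in

$$\big[h_0+j_s(z)A_sN_{s-1},\ h_0+(j_s(z)+1)A_sN_{s-1}\big].$$

The same holds for $z'$ with $j_s(z')$ in place of $j_s(z)$. Hence $G\ge(m-1)A_sN_{s-1}$.

Finally, $A_sK^{s-1}\ge AK^{r-1}$ at every stage, including $s=r+1$ because $A\le K$. Therefore

$$(b(z')-b(z))\,G\ge\frac{(m-1)N_{s-1}}{2K}\ge\frac{\ell(z')-\ell(z)}{6K}.\qquad∎$$

## Appendix B: Proofs for Section 5

### B.1 Proof of Claim 5.2

Let $\nu(\lambda)$ be the number of solutions of $f=\lambda$. Summing over the linear pieces shows that $\int\nu$ equals the total variation of $f$ (Banach's indicatrix formula), which is at most 6. So (a) fails on a set of measure at most $6/K$.

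Suppose (b) fails for $\lambda$, $c$ and $\rho$. Then $f-\lambda$ has constant sign on $[c-\rho,c+\rho]$. There are two cases.

*Case 1: $|f-\lambda|\le\rho/K$ on one of the two halves of the interval.* Then $J=[\lambda-\rho/K,\lambda+\rho/K]$ has a preimage in $[-1,4]$ of measure at least $\rho=K|J|/2$. Any disjoint family of such intervals $J$ therefore has total length at most $10/K$. By the Vitali covering lemma, these values of $\lambda$ lie in a set of measure at most $50/K$.

*Case 2: $|f-\lambda|>\rho/K$ somewhere in each half.* Suppose $f>\lambda$ on the interval; the other sign is symmetric.

Define the *depth* $\delta(\mu)$ of a real number $\mu$ as follows. It is the supremum of all $\delta$ for which some interval $[a,b]$ has $\min_{[a,b]}f=\mu$ and $f(a),f(b)\ge\mu+\delta$, and it is zero if there is no such interval. Only finitely many numbers have positive depth.

If $\mu<\xi<\mu+\delta(\mu)$, then $\{f<\xi\}$ has a bounded component on which the minimum of $f$ is $\mu$. Different values of $\mu$ give different components, whose right endpoints are different solutions of $f=\xi$. Integrating over $\xi$ gives

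$$\sum_\mu\delta(\mu)\le\int\nu\le6.$$

Now take a point in each half where $f>\lambda+\rho/K$, and let $\mu$ be the minimum of $f$ between them. Then $0<\mu-\lambda\le\rho/(2K^2)$ and $\delta(\mu)\ge\rho/(2K)$. So $\lambda\in[\mu-\delta(\mu)/K,\mu)$. These intervals have total length at most $6/K$, and the other sign contributes at most $6/K$.

The exceptional sets have total measure at most $(6+50+12)/K$. ∎

### B.2 Proof of Claim 5.3

We use induction on $K$. If $K=0$, then $|P|\le1$. Otherwise, suppose $P$ has diameter $\Delta>0$, and split it into four parts of diameter at most $\Delta/4$.

Each $u\in P$ is at distance at least $\Delta/2$ from some point of $P$. So $Z(u)$ has an element at distance at least $3\Delta/8$ from $u$. An element that serves a point in the same part as $u$ is at distance at most $5\Delta/16$ from $u$. The distant element can therefore be removed when we restrict to that part. By induction each part has at most $4^{K-1}$ points. ∎
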